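\documentclass[11pt,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mypara}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Order}{\mathrm{O}}
\newcommand{\OrderT}{\tilde{\mathrm{O}}}
\newcommand{\polylog}{\mathop{\mathrm{polylog}}\nolimits}
\newcommand{\Greedy}{\textsc{Greedy}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}

\title{Random Order Greedy Matching in the Congested Clique Model in $\Order(\log\log n)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the edges of an arbitrary $n$-vertex graph carry independent random priorities. We show that the matching which the sequential Greedy algorithm produces for these priorities can be computed \emph{exactly}, with high probability, in $\Order(\log\log n)$ rounds in the congested clique model. The standard parallelization of Greedy takes $\Order(\log n)$ rounds [Fischer and Noever, SODA '18], and the doubly logarithmic maximal matching algorithm of [Behnezhad, Hajiaghayi and Harris, FOCS '19] outputs a different matching. Our result answers, for matchings, a question of [Konrad, 2018] on simulating Greedy algorithms beyond maximal independent set. Given access to the priorities, the same matching can also be computed in $\Order(\log\log\Delta)$ passes over a dynamic stream in space $n\polylog n$, where $\Delta$ is the maximum degree.

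Our algorithm runs Greedy with some vertices marked as undecided, and it repeatedly squares the fraction of such vertices. It rests on a structural property of Greedy: while the maximum residual degree falls by a small polynomial factor, the number of unmatched neighbors of every vertex can be predicted from a sample of $\Order(n)$ edges.
\end{abstract}

\section{Introduction}

\mypara{The Congested Clique Model}
In the congested clique model \cite{lppp05}, each vertex of an $n$-vertex graph $G=(V,E)$ is a processor that initially knows its incident edges. In one synchronous round, every vertex can send a separate $\Order(\log n)$-bit message to every other vertex, adjacent or not. The cost of an algorithm is its number of rounds.

\mypara{Simulating Greedy Algorithms}
Konrad \cite{k18} and Ghaffari et al.\ \cite{ggkmr18} compute a maximal independent set (MIS) in $\Order(\log\log\Delta)$ rounds of this model by simulating the random order \Greedy{} algorithm. Following \cite{acgmw15}, they use its \emph{residual sparsity}: once a $t$-fraction of the order has been processed, the remaining graph has maximum degree $\OrderT(1/t)$.\footnote{$\OrderT(\cdot)$ hides factors that are poly-logarithmic in $n$.} The remaining vertices in the first $\sqrt t$-fraction then induce only $\OrderT(n)$ edges, so a leader can process them together. Konrad closes his paper by asking whether other centralized Greedy algorithms admit fast simulations.

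The first candidate is \Greedy{} for matchings. It scans the edges in random order and selects an edge if both endpoints are unmatched. This particular matching is of interest beyond its maximality. It is a function of the priorities alone, which makes parallel executions reproducible \cite{bfs12}, and it underlies sublinear time algorithms for matching and vertex cover \cite{yyi09,b21}.

Residual sparsity holds for matchings too, but the square root is lost. Selecting a $p$-fraction of the vertices keeps a $p^2$-fraction of the edges, whereas here the order is on the edges themselves. A block of $\OrderT(n)$ residual edges is only guaranteed to advance the simulation from $t$ to $t\polylog n$. The MIS approach therefore gives a nearly logarithmic number of blocks.

\mypara{Results}
We show that a doubly logarithmic simulation exists nevertheless. The random order is given in the usual way, by independent uniform priorities in $[0,1]$. The graph is arbitrary, but it must not depend on the priorities.

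\begin{theorem}[Main Result]\label{thm:main}
Let $G$ be an $n$-vertex graph whose edges have independent random priorities, each known to both endpoints. There is a randomized $\Order(\log\log n)$ rounds algorithm in the congested clique model that, with high probability over the priorities and its own coins, outputs exactly the matching that \Greedy{} computes for these priorities.
\end{theorem}

The core of the algorithm uses only linear sketches of total size $\OrderT(n)$. It thus also applies to dynamic streams, where $G$ is given by a polynomially long sequence of edge insertions and deletions.

\begin{theorem}\label{thm:stream}
Let $G$ be an $n$-vertex graph of maximum degree $\Delta\ge4$ given by a dynamic stream. Suppose that the edges have independent random priorities and that the priority of an edge is available whenever the edge is updated. With high probability, the matching that \Greedy{} computes for these priorities can be found in $\Order(\log\log\Delta)$ passes with $\OrderT(n)$ bits of space.
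\end{theorem}

As a function of $n$, this matches the $\Omega(\log\log n)$ pass lower bound of Assadi et al.\ \cite{abkns25}, which holds already for finding any constant factor approximate matching. The constants and the poly-logarithmic factors in our bounds are large, and we do not optimize them.

\mypara{Techniques}
We run \Greedy{} with three vertex states: certainly unmatched, certainly matched, and \emph{open}. An edge between two open vertices changes no state, so it need not be known. An edge between an open vertex $v$ and a certainly unmatched vertex $u$ makes $v$ certainly matched and makes $u$ open. Uncertainty therefore moves around, but its amount does not grow.

Suppose that we have such a run with at most $m$ open vertices at any time. To improve it, we collect edges between open vertices, but we give up on those open vertices that have more than about $K/t$ open neighbors at time $t$. This costs $\OrderT(mK)$ edges. Giving up on a vertex does harm only if the improved run would have known it to be unmatched. Now a vertex with many more than $\log(n)/t$ unmatched neighbors must be matched, by residual sparsity. If we could recognize and discard these vertices in advance, then double counting would show that only $\OrderT(m/K)$ vertices do harm. With $K\approx n/m$, the fraction $m/n$ of open vertices is squared.

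We recognize these vertices by predicting the number of unmatched neighbors of every vertex. One prediction is valid while the maximum residual degree falls from $D$ to $D^{0.999}$, which we call an \emph{epoch}. There are $\Order(\log\log\Delta)$ epochs and $\Order(\log\log\Delta)$ squarings. The two loops can be pipelined, so that their lengths add up.

The first run requires $n\polylog n$ edges, which is too much for one vertex of the congested clique. We show that this run has small dependency depth, and we compute it by collecting neighborhoods.

\mypara{The Predictability of Residual Degrees}
We prove that, in any graph whose degree bound $D$ exceeds a large power of $\log n$, all residual degrees follow a system of differential equations for the duration of an epoch (\textbf{Lemma~\ref{lem:track}}). The proof uses the differential equation method \cite{w95}, which is well known to track \Greedy{} on regular graphs (see \cite{bd20}). In an irregular graph, every vertex has its own trajectory, and the usual Gr\"onwall argument lets errors grow too quickly. We prove an inequality that limits their growth to a polynomial (\textbf{Lemma~\ref{lem:key}}). The closest earlier statement is the variance bound of Behnezhad, Hajiaghayi and Harris \cite{bhh19}, which controls most vertices. Our simulation needs a bound for all of them.

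\mypara{Further Related Work}
The natural parallel version of random order \Greedy{} takes $\Order(\log^2n)$ rounds by Blelloch, Fineman and Shun \cite{bfs12}, and $\Order(\log n)$ rounds by Fischer and Noever \cite{fn18}. Its output can be computed much faster in the adaptive massively parallel model, where a machine may make long sequences of adaptive queries within a round \cite{bdelms20}. We are not aware of an earlier $(\log\log n)^{\Order(1)}$ bound for computing it in the congested clique model or in streams of space $\OrderT(n)$.

More is known if other matchings are acceptable. Czumaj et al.\ \cite{clmmos18} introduced the idea of simulating a matching algorithm on random induced subgraphs, on which our predictions also rely. This line of work led to a $\Order(\log\log\Delta)$ rounds maximal matching algorithm \cite{bhh19}. That algorithm commits to matchings inside the parts of a random vertex partition, so its output is not the \Greedy{} matching of $G$. In dynamic streams, filtering gives a maximal matching in $\Order(\log n/\log\log n)$ passes \cite{lmsv11,agm12}, and \cite{abkns25} obtain an approximate matching in $\Order(\log\log n)$ passes.

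For worst-case orders, computing the \Greedy{} matching is complete for comparator circuits \cite{ms92}. Our three-state rule is the matching version of the three-valued evaluation of such circuits \cite{s94,cfl14}. Its conservation of uncertainty is closely related to the Lipschitz property of \Greedy{} used in \cite{bhh19}.

\mypara{Outline}
Section~\ref{sec:prelim} collects notation and known results, and Section~\ref{sec:greedy} establishes the properties of sequential \Greedy{} that we need. Section~\ref{sec:alg} gives the simulation and proves Theorem~\ref{thm:stream}. Section~\ref{sec:cc} proves Theorem~\ref{thm:main}, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices, $n$ is sufficiently large, and $\Delta\le n$ is an upper bound on the maximum degree. We write $\Gamma_F(v)$ for the set of neighbors of $v$ in a graph $F$, and $\Gamma(v)$ if $F=G$. Logarithms are binary, and
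$$\lambda:=10\ln n\ .$$
\emph{High} probability means at least $1-1/n$, and \emph{overwhelming} probability means $1-n^{-\omega(1)}$.

\mypara{Priorities}
After the monotone map $p\mapsto-\ln(1-p)$, the priorities are independent exponential variables of rate $1$. We say that an edge \emph{arrives} at the time given by its priority. Given all arrivals up to time $t$, the remaining waiting times of the other edges are again independent and exponential. Let $A_t$ be the set of vertices that \Greedy{} has not matched by time $t$.

Our algorithms compare priorities only with each other and with $\Order(\log n)$ fixed thresholds. With probability $1-n^{-5}$, the leading $\Order(\log n)$ bits decide all these comparisons. We therefore treat a priority as a real number that fits into one message.

\mypara{Routing}
Lenzen's scheme \cite{l13} delivers any set of messages in $\Order(1)$ rounds if every vertex is the source and the destination of $\Order(n)$ messages. We also use the following result of Chechik and Zhang \cite{cz22}, in the form given in \cite[Proposition~2.2]{cefh25}.

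\begin{theorem}[\cite{cz22,cefh25}]\label{thm:balls}
Let $c\ge1$ be a constant. If an $n$-vertex graph has maximum degree $k$ and $k^{2(r+1)}((r+1)\log k+c\log n)\le n$, then all vertices can learn their $r$-hop neighborhoods in $\Order(1)$ rounds of the congested clique, with probability $1-n^{-\Theta(c)}$.
\end{theorem}

\mypara{Parallel Greedy}
In one iteration of \emph{parallel} \Greedy{}, every remaining edge that precedes all adjacent remaining edges is selected. The selected edges and the edges adjacent to them are then deleted. At any stage, the selected edges together with the \Greedy{} matching of the remaining edges form the \Greedy{} matching of the input.

\begin{theorem}[Fischer and Noever \cite{fn18}]\label{thm:fn}
For every constant $c$, parallel \Greedy{} on an $n$-vertex graph with a uniform random edge order ends after $\Order(\log n)$ iterations with probability $1-n^{-c}$.
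\end{theorem}

\begin{corollary}\label{cor:sparse}
Let $H$ have maximum degree at most $k$, where $2\le k\le\polylog n$, and let every processor host at most two vertices of $H$. With probability $1-n^{-5}$, we can simulate $\ell=\lfloor\log n/(100\log k)\rfloor$ iterations of parallel \Greedy{} on $H$ in $\Order(1)$ rounds. If the edge order is uniform, then we can compute the \Greedy{} matching of $H$ in $\Order(\log\log n)$ rounds with probability $1-n^{-4}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:balls} with $r=2\ell+1$ to the graph on the hosts. Its maximum degree is at most $2k$, and $(2k)^{r+1}\le n^{1/3}$. Each processor then obtains the edges of $H$ in its neighborhood, with their priorities, by Lenzen's scheme. These determine the fate of its edges during $\ell$ iterations. The second claim follows by repetition and Theorem~\ref{thm:fn}. \qed
\end{proof}

\mypara{Concentration}
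Besides Chernoff bounds, we use Freedman's inequality.

\begin{theorem}[\cite{f75,vdg95}]\label{thm:freedman}
Let $M$ be a martingale in discrete or continuous time that starts at $0$, has jumps of absolute value at most $c$, and has predictable quadratic variation at most $\nu$. Then $\Pr[\sup|M|\ge a]\le2\exp(-a^2/(2\nu+2ca))$ for every $a>0$.
\end{theorem}

\section{Sequential Random Order Greedy Algorithm for Matching}\label{sec:greedy}

\subsection{Brackets and Residual Sparsity}

A \emph{bracket} is a pair $B=(L,U)$ with $L\subseteq U\subseteq V$, thought of as a lower and an upper bound on the set of unmatched vertices. The vertices in $U\setminus L$ are \emph{open}. We write $(L,U)\preceq(L',U')$ if $L\subseteq L'$ and $U'\subseteq U$, that is, if the second bracket is tighter. When an edge arrives, a bracket changes as follows.

\begin{quote}
\textbf{Update rule.} Simultaneously for both orientations $(u,v)$ of the edge: if $u\in L$ and $v\in U$, then remove $u$ from $L$ and $v$ from $U$.
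\end{quote}

\begin{lemma}\label{lem:bracket}
The update rule maps brackets to brackets, and it preserves the number of open vertices and the relation $\preceq$. On a bracket $(A,A)$, it performs a step of \Greedy{}.
\end{lemma}
\begin{proof}
If both endpoints lie in $L$, then both leave $L$ and $U$. If $u\in L$ and $v$ is open, then $u$ becomes open and $v$ leaves $U$. Otherwise nothing changes. This proves everything except the claim on $\preceq$. For that claim, note that an endpoint $u$ of the edge $uv$ lies in the new $L$ if and only if $u\in L$ and $v\notin U$. It lies in the new $U$ if and only if $u\in U$ and $v\notin L$. \qed
\end{proof}

A \emph{run} is a family of brackets $B_t=(L_t,U_t)$ that starts from $(V,V)$ and follows the update rule. In addition, at finitely many fixed times, it may be \emph{adjusted} by removing vertices from $L$ and $U$. An adjustment may depend on earlier arrivals and on coins that are independent of the priorities, but not on later arrivals. In particular, $(A_t,A_t)$ is a run.

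A bracket is \emph{$D$-sparse} if every vertex of $U$ has at most $D$ neighbors in $L$, and every vertex of $L$ has at most $D$ neighbors in $U$. The usual residual sparsity argument \cite{bfs12,acgmw15,k18} extends to runs.

\begin{lemma}\label{lem:sparsity}
For every run and every fixed $t>0$, the bracket just before time $t$ is $(\lambda/t)$-sparse with probability at least $1-2n^{-9}$.
\end{lemma}
\begin{proof}
Fix $v$, and consider the condition that $v\in U$ and $v$ has more than $\lambda/t$ neighbors in $L$. Since $L$ and $U$ only shrink, the condition never returns once it has failed. While it holds, none of the edges from $v$ to $L$ has arrived, and the arrival of any of them removes $v$ from $U$. So it fails at rate at least $\lambda/t$, and it survives until time $t$ with probability at most $\eu^{-\lambda}=n^{-10}$. The same holds with $L$ and $U$ exchanged, and a union bound finishes the proof. \qed
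\end{proof}

\subsection{Predicting Residual Degrees}\label{sec:predict}

We study a slightly more general process, which also describes the evolution of a bracket. Let $F$ be a graph with at most $2n$ vertices and maximum degree at most $d\le2n$. Every edge belongs to one \emph{clock}, and a clock has either one edge or two vertex-disjoint edges. The clocks start at time $x=1$, and each rings once, after an independent exponential time of rate $1/d$. Each vertex $v$ has a fixed \emph{expiry time} $\sigma_v\in[1,\infty]$. A vertex is \emph{alive} until it expires or is matched. When an edge rings and both its endpoints are alive, they are matched.

Let $\cA_x$ be the set of vertices alive at time $x$, taken to be right-continuous in $x$. For a vector $f$ indexed by the vertices, define
$$(Pf)_v:=\frac1d\sum_{u\in\Gamma_F(v)}f_u\ ,\qquad\text{and let}\qquad Y_v(x):=\frac{|\Gamma_F(v)\cap\cA_x|}{d}\ .$$
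An edge between two alive vertices has not rung yet. Hence an alive vertex $v$ is matched at rate exactly $Y_v(x)\le1$.

Fix a horizon $X>1$. An \emph{$\eps$-profile} consists of right-continuous, piecewise continuous functions $g_v\ge0$ on $[1,X]$ such that, for all $v$ and $x$,
$$|g_v(x)-(Pq)_v(x)|\le\eps\ ,\qquad\text{where}\qquad q_v(x):=\mathbf 1[x<\sigma_v]\cdot\exp\Big(-\int_1^xg_v\Big)\ .$$
Here $g_v$ is a guess for $Y_v$, and $q_v$ is the resulting survival probability. The \emph{exact profile}, with $g=Pq$, is obtained by solving $q_v'=-q_v\cdot(Pq)_v$ between consecutive expiry times. The solution stays in $[0,1]$ and thus exists for all times.

We set $q_v=1$ on $[0,1)$ and define a weighted average of the past,
$$\phi_v(x):=\frac3{x^3}\int_0^xy^2q_v(y)\,dy\ .$$
Since $q_v$ is non-increasing, $q_v\le\phi_v\le1$ and $\phi_v$ is non-increasing. Moreover, $x^3\phi_v(x)$ is non-decreasing. The following inequality controls how errors spread between neighbors.

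\begin{lemma}\label{lem:key}
For an $\eps$-profile with $\eps X\le1$, every vertex $v$, and every $x\in[1,X]$,
$$x\cdot q_v(x)\cdot(P\phi)_v(x)\le6\,\phi_v(x)\ .$$
\end{lemma}
\begin{proof}
We may assume that $q_v(x)>0$. For $0\le y\le x$, let $z(y):=\int_{\max\{y,1\}}^xg_v\ge0$, so that $q_v(y)=q_v(x)\eu^{z(y)}$. Exchanging the order of integration gives $\int_1^xy^2g_v(y)\,dy=\int_0^x2y\,z(y)\,dy$. Since $2xyz\le x^2+y^2z^2\le x^2+y^2\eu^z$ for $z\ge0$, we obtain
$$x\,q_v(x)\int_1^xy^2g_v(y)\,dy\le x^3q_v(x)+\int_0^xy^2q_v(y)\,dy=x^3\Big(q_v(x)+\frac{\phi_v(x)}3\Big)\ .$$
We have $(Pq)_v\le1$ on $[0,1)$ and $(Pq)_v\le g_v+\eps$ on $[1,x]$. Hence
$$(P\phi)_v(x)\le x^{-3}+\eps+3x^{-3}\int_1^xy^2g_v(y)\,dy\ .$$
Together, $x\,q_v\,(P\phi)_v\le(x^{-2}+\eps x+3)\,q_v+\phi_v\le6\phi_v$. \qed
\end{proof}

\begin{lemma}\label{lem:track}
Fix an $\eps$-profile with $36\eps X^{21}\le1$ and $\eps^2d\ge\lambda^2X$, and a family $\mathcal W$ of $n^{\Order(1)}$ vertex sets of size at most $d$. With overwhelming probability, for all $W\in\mathcal W$ and $x\in[1,X)$,
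$$\Big|\,|W\cap\cA_x|-\sum_{u\in W}q_u(x)\Big|\le14\eps X^{19}d\ .$$
\end{lemma}
\begin{proof}
We add all neighborhoods $\Gamma_F(v)$ to $\mathcal W$.

\emph{Tolerances.} Let
$$b_v(x):=4\eps+32\eps x^{18}(P\phi)_v(x)\le1\qquad\text{and}\qquad\beta_v(x):=\int_1^xb_v\ .$$
Since $y^3(P\phi)_v(y)$ is non-decreasing, $\beta_v(x)\le4\eps x+2\eps x^{19}(P\phi)_v(x)\le6\eps X^{19}\le1$. Lemma~\ref{lem:key} now gives $q_v\beta_v\le16\eps x^{18}\phi_v$. Applying $P$ to the vector $q\beta=(q_u\beta_u)_u$ yields
\begin{equation}\label{eq:close}
2\,(P(q\beta))_v(x)\le b_v(x)-4\eps\ .
\end{equation}
Let $\rho$ be the infimum of the times $x<X$ at which $|Y_v(x)-g_v(x)|>b_v(x)$ for some $v$. If there is no such time, let $\rho=X$.

\emph{Martingales.} Split $[1,X)$ into $\Order(n)$ intervals $[z',z)$ of length at most $\eps/20$, none of which has an expiry time in its interior. Fix one interval and one set $W\in\mathcal W$. Vertices with $\sigma_u<z$ have expired by time $z'$, so only $W':=\{u\in W:\sigma_u\ge z\}$ matters on this interval. For $y\in[1,z)$, define
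$$w_u^\pm(y):=\exp\Big(-\int_y^z(g_u\mp b_u)\Big)\le\eu\qquad\text{and}\qquad Z^\pm(y):=\sum_{u\in W'\cap\cA_y}w_u^\pm(y)\ .$$
The drift of $Z^\pm$ is $\sum_{u\in W'\cap\cA_y}w_u^\pm\cdot(g_u\mp b_u-Y_u)$. Before time $\rho$, it is non-positive for $Z^+$ and non-negative for $Z^-$.

One clock matches at most four vertices, so the jumps of $Z^\pm$ have size at most $4\eu$. Every vertex is matched at rate at most $1$, so the predictable quadratic variation of the martingale part is at most $4\eu^2dX$. By Theorem~\ref{thm:freedman}, the martingale part stays within $\pm\eps d$, except with probability $2\exp(-\Omega(\eps^2d/X))=n^{-\omega(1)}$. Assume that this holds for all intervals, sets and signs. For $x\in[z',z)$ with $x\le\rho$, we then have
$$Z^+(x)\le Z^+(1)+\eps d\qquad\text{and}\qquad Z^-(x)\ge Z^-(1)-\eps d\ .$$
Since $|g_u\mp b_u|\le3$, the weight $w_u^\pm(x)$ is within $\eps/5$ of $1$. Also, $w_u^\pm(1)=q_u(x)\eu^{\pm\beta_u(x)}w_u^\pm(x)$ for $u\in W'$. Using $(1+\eu)/5<1$ and $|\eu^{\pm\beta}-1|\le2\beta$ for $\beta\in[0,1]$, we conclude that
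\begin{equation}\label{eq:track}
\Big|\,|W\cap\cA_x|-\sum_{u\in W}q_u(x)\Big|\le2\sum_{u\in W}q_u(x)\beta_u(x)+2\eps d
\end{equation}
for all $W\in\mathcal W$ and all $x<X$ with $x\le\rho$.

\emph{The tolerances are never exceeded.} Suppose that $\rho<X$. Inequality~\eqref{eq:track} for $W=\Gamma_F(v)$, the definition of a profile, and Inequality~\eqref{eq:close} give $|Y_v(\rho)-g_v(\rho)|\le b_v(\rho)-\eps$ for every $v$. By right-continuity, this contradicts the definition of $\rho$. Hence $\rho=X$, and the lemma follows from \eqref{eq:track} and $\beta_u\le6\eps X^{19}$. \qed
\end{proof}

Because Lemma~\ref{lem:track} allows approximate profiles, it also applies to a random induced subgraph. From now on, $F$ has maximum degree at most $D$, where $\lambda^{1000}\le D\le n$, and we set
\begin{equation}\label{eq:par}
d:=2D,\qquad X:=D^{0.003},\qquad\eps:=D^{-1/6},\qquad\delta:=D^{-0.1}\ .
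\end{equation}
The conditions of Lemma~\ref{lem:track} hold both for $d$ and for $d':=2\sqrt D$, and $15\eps X^{19}\le\delta$.

Let $S$ contain each vertex of $F$ independently with probability $1/\sqrt D$. Run the process on $F[S]$ with fresh clocks of rate $1/d'$ and without expiry. For \emph{every} vertex $v$ of $F$, let $\hat g_v(x)$ be the number of its neighbors in $S$ that are alive at time $x$ in this experiment, divided by $d'$.

\begin{lemma}\label{lem:sample}
Consider the process on $F$ without expiry, and let $g$ be its exact profile. With overwhelming probability, $F[S]$ has $\Order(n)$ edges, and for all vertices $v$ of $F$ and all $x\in[1,X)$,
$$|Y_v(x)-g_v(x)|\le\delta\qquad\text{and}\qquad|\hat g_v(x)-g_v(x)|\le\delta\ .$$
\end{lemma}
\begin{proof}
The first inequality is Lemma~\ref{lem:track} for the sets $\Gamma_F(v)$. By Chernoff bounds, with overwhelming probability $|S|\le4n/\sqrt D$ and $|\Gamma_F(v)\cap S|\le d'$ for all $v$. This bounds the number of edges of $F[S]$.

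For fixed $v$ and $x$, the quantity $\frac1{d'}\sum_{u\in\Gamma_F(v)\cap S}q_u(x)$ has expectation $g_v(x)$. It deviates by more than $\eps/2$ with probability at most $2\exp(-\eps^2\sqrt D/3)=n^{-\omega(1)}$. Both functions of $x$ are $1$-Lipschitz. By a union bound over a grid of width $\eps/4$, they differ by at most $\eps$ for all $v$ and $x$.

For such a set $S$, the restriction of $g$ to $S$ is an $\eps$-profile of $F[S]$ with parameter $d'$. Lemma~\ref{lem:track}, applied to $F[S]$ and the sets $\Gamma_F(v)\cap S$, gives $|\hat g_v-g_v|\le14\eps X^{19}+\eps\le\delta$. \qed
\end{proof}

\section{Simulating Greedy with Few Edges}\label{sec:alg}

\subsection{Algorithm}

\mypara{Phases and Epochs}
Let $D_j:=\Delta/2^j$, let $t_0:=0$, and let $t_j:=\lambda/D_j$ for $j\ge1$. Let $J\le\lambda$ be the smallest index with $D_J<\lambda^{1000}$. For $j<J$, \emph{phase} $j$ is the interval $[t_j,t_{j+1})$, which has length at most $2\lambda/D_j$. Our goal is to simulate \Greedy{} up to time $t_J$. By Lemma~\ref{lem:sparsity}, the graph $G[A_{t_J}]$ then has poly-logarithmic maximum degree.

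We group the phases into consecutive \emph{epochs}. The epoch that starts with phase $a$ consists of
$$\min\Big\{\Big\lceil\frac{\log D_a}{1000}\Big\rceil,\ \Lambda,\ J-a\Big\}\quad\text{phases, where}\quad\Lambda:=\Big\lceil\frac{\log n}{10^5\log\lambda}\Big\rceil\ .$$
The cap $\Lambda$ is only needed in Section~\ref{sec:cc}. An epoch whose length is the first term multiplies $\log D_a$ by at most $0.999$. The number of epochs of length $\Lambda$ is at most $\log(\Delta)/\Lambda=\Order(\log\log\Delta)$. So there are $\Order(\log\log\Delta)$ epochs.

\mypara{Predictions for a Run}
Runs will be adjusted only at the times $t_j$. Consider a run $B$ and an epoch that starts with phase $a$. Let $(L,U)$ be the bracket at time $t_a$, before the adjustment. The \emph{free continuation} $B^*_t=(L^*_t,U^*_t)$ starts from $(L,U)$ and follows the update rule through the epoch without any adjustment. We call $B$ \emph{sound} if, throughout every epoch,
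$$B_t\preceq B^*_t\preceq(A_t,A_t)\ .$$
The \emph{trivial run} empties $L$ at time $0$ and then stays at $(\emptyset,V)$. It is sound.

Let $F$ be the bipartite graph with a vertex $u^-$ for each $u\in L$, a vertex $v^+$ for each $v\in U$, and an edge $u^-v^+$ whenever $uv\in E$. The copies of an edge $uv$ are vertex-disjoint, and they ring when $uv$ arrives. None of these edges has arrived before $t_a$. If $(L,U)$ is $D$-sparse for $D:=D_a$, then $F$ has maximum degree at most $D$. Conditioned on the past, the free continuation is then the process of Section~\ref{sec:predict} on $F$, without expiry and in the time scale $x=1+2D(t-t_a)$.

Write $x_j$ for the value of $x$ at time $t_j$. Every phase $j$ of the epoch satisfies $D_j\ge D^{0.999}$, and hence $x_{j+1}\le1+4\lambda D^{0.001}<X$. For $v\in U$, we define the \emph{prediction} $\hat h_j(v):=2D\,\hat g_{v^+}(x_j)$. By Lemma~\ref{lem:sample}, with overwhelming probability,
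\begin{equation}\label{eq:pred}
\big|\,\hat h_j(v)-|\Gamma(v)\cap L^*_{t_j}|\,\big|\le4\delta D\le D_j\qquad\text{for all $v\in U$ and all phases $j$ of the epoch.}
\end{equation}
This includes vertices $v$ that have left $U^*$ long before time $t_j$.

\mypara{Levels}
Algorithm~1 starts from a sound run $B^0$ and computes tighter and tighter runs $B^1,\dots,B^I$. We write $B^i_t=(L^i_t,U^i_t)$, where the value at time $t_j$ is taken after the adjustment. A run is stored by recording, for every vertex, the times at which it leaves $L$ and $U$.

\begin{figure}[!ht]
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} $G$ with its priorities, and a sound run $B^0$ on $[0,t_J)$

Let $I:=\lceil\log\log\Delta\rceil+1$ and $K_i:=3\lambda\cdot2^{2^{i-1}}$.

\medskip
\textbf{Procedure} $\textsc{Cell}(i,s)$, which extends $B^i$ through the $s$th epoch:
\begin{enumerate}
\item \textbf{Predict.} Let $(L,U)$ be the bracket of $B^i$ at the start of the epoch, which is $(V,V)$ if $s=1$. Using fresh coins, compute the predictions $\hat h_j(v)$ for its free continuation.
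\item \textbf{Classify.} For every phase $j$ of the epoch, let $O_j$ be the set of open vertices of $B^{i-1}_{t_j}$, and let
\begin{align*}
C_j&:=\{v\in U\cap U^{i-1}_{t_j}\ :\ \hat h_j(v)\le2D_j\}&&\text{(candidates),}\\
R_j&:=\{u\in O_j\ :\ |\Gamma(u)\cap C_j\cap O_j|>K_iD_j\}&&\text{(released vertices).}
\end{align*}
\item \textbf{Collect.} An edge that arrives in a phase $j$ of the epoch is collected if
\begin{enumerate}
\item its arrival changes $B^{i-1}$, or
\item both endpoints are open in $B^{i-1}$ when it arrives, both lie in $C_j$, and at least one lies outside $R_j$.
\end{enumerate}
\item \textbf{Simulate.} For each phase $j$ of the epoch in turn, make the adjustment
$$U\gets U\cap C_j\ ,\qquad L\gets(L\cap C_j)\setminus R_j\ ,$$
and then apply the update rule to the collected edges of the phase, in order of arrival.
\end{enumerate}

\textbf{for} $r=2,3,\dots$ \textbf{do} execute all $\textsc{Cell}(i,s)$ with $1\le i\le I$ and $i+s=r$ in parallel

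\textbf{return} the edges whose arrival changes $B^I$
}}
\begin{center}
\textbf{Algorithm 1.} Simulation of \Greedy{} up to time $t_J$.
\end{center}
\end{figure}

The procedure $\textsc{Cell}(i,s)$ uses only the results of $\textsc{Cell}(i-1,s)$ and $\textsc{Cell}(i,s-1)$. The schedule is therefore valid, and all cells are finished after $\Order(\log\log\Delta)$ iterations of the for-loop.

\subsection{Analysis}

In the analysis, $B^i$ denotes what we would obtain if Step~4 applied the update rule to \emph{all} edges. Lemma~\ref{lem:collect} shows that this makes no difference. By induction on $i$, the sets $C_j$ and $R_j$ depend only on coins and on arrivals before $t_j$, so $B^i$ is a run. Following $B^i$ up to the start of an epoch and then its free continuation $B^{i,*}$ also gives a run.

Let $\mathcal E$ be the event that all these runs are $D_j$-sparse just before every time $t_j$, and that all predictions satisfy \eqref{eq:pred}. Sparsity at time $t_0$ is trivial. By Lemmas~\ref{lem:sparsity} and~\ref{lem:sample}, we have $\Pr[\mathcal E]\ge1-n^{-8}$.

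\begin{lemma}\label{lem:refine}
Suppose that $\mathcal E$ holds and that $B^{i-1}$ is sound and never has more than $m$ open vertices.
\begin{enumerate}
\item The run $B^i$ is sound, and $B^{i-1}_t\preceq B^i_t$ at all times. The number of open vertices of $B^i$ grows only through the removal of vertices of $R_j$ from $L$. These statements hold for arbitrary sets $R_j\subseteq O_j$.
\item For the sets $R_j$ of Step~2, at most $3m/K_i$ vertices are removed in this way per phase. Hence $B^i$ never has more than $3\lambda m/K_i$ open vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction over the epochs. Suppose that $B^{i-1}\preceq B^i\preceq(A,A)$ at the start of an epoch, before the adjustments. By the soundness of $B^{i-1}$ and Lemma~\ref{lem:bracket}, throughout the epoch
$$B^{i-1}\preceq B^{i-1,*}\preceq B^{i,*}\preceq(A,A)\ .$$
Let $j$ be a phase of the epoch and let $v\in U^{i,*}_{t_j}$. Then $v\in U^{i-1}_{t_j}$. By sparsity, $v$ has at most $D_j$ neighbors in $L^{i,*}_{t_j}$, so $\hat h_j(v)\le2D_j$ by \eqref{eq:pred}. Therefore
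\begin{equation}\label{eq:cand}
U^{i,*}_{t_j}\subseteq C_j\subseteq U^{i-1}_{t_j}\ .
\end{equation}

We claim that $B^{i-1}\preceq B^i\preceq B^{i,*}$ throughout the epoch. Arrivals preserve this by Lemma~\ref{lem:bracket}. Let $(L,U)$ be the bracket of $B^i$ just before the adjustment at time $t_j$. By \eqref{eq:cand}, the set $U\cap C_j$ lies between $U^{i,*}_{t_j}$ and $U^{i-1}_{t_j}$. Also $L\subseteq L^{i,*}_{t_j}\subseteq C_j$, so the new lower set is $L\setminus R_j$. It contains $L^{i-1}_{t_j}$, because $R_j\subseteq O_j$ is disjoint from $L^{i-1}_{t_j}$. This proves the claim. Arrivals preserve the number of open vertices, so the first part follows.

For the second part, count the pairs of adjacent vertices $(u,v)$ with $u\in L\cap R_j$ and $v\in C_j\cap O_j$. Every such $u$ lies in more than $K_iD_j$ pairs. By \eqref{eq:pred}, every $v\in C_j$ has at most $3D_j$ neighbors in $L^{i,*}_{t_j}\supseteq L$. Hence $|L\cap R_j|\cdot K_iD_j\le3mD_j$. There are $J\le\lambda$ phases. \qed
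\end{proof}

\begin{lemma}\label{lem:collect}
Fix $m$. Under the assumptions of Lemma~\ref{lem:refine}, every edge whose arrival changes $B^i$ is collected. Outside an event of probability $n^{-\omega(1)}$, these assumptions also imply that level $i$ collects $\Order(n+\lambda^2mK_i)$ edges.
\end{lemma}
\begin{proof}
Suppose that $uv$ arrives in phase $j$, at a moment when $u\in L^i$ and $v\in U^i$. Then $u,v\in C_j$ and $u\notin R_j$. Since $B^{i-1}\preceq B^i$, both endpoints lie in $U^{i-1}$. If one of them lies in $L^{i-1}$, then the edge has type~(a). Otherwise it has type~(b).

Every edge of type~(a) removes a vertex from $L^{i-1}$, so there are at most $n$ of them. Now fix a moment in phase $j$, and count the edges that would have type~(b) if they arrived at this moment. Those with both endpoints in $O_j$ join $O_j\setminus R_j$ to $C_j\cap O_j$, so there are at most $mK_iD_j$ of them. Every other such edge joins a currently open vertex of $L^{i-1}_{t_j}$ to a vertex of $U^{i-1}_{t_j}$. By sparsity, there are at most $mD_j$ of these.

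This count used only that $B^{i-1}_{t_j}$ is $D_j$-sparse and that $B^{i-1}$ has had at most $m$ open vertices so far. Both conditions are determined by the past. While they hold, edges of type~(b) arrive at rate at most $2mK_iD_j$. The number of these arrivals over all phases is thus dominated by a Poisson variable of mean $4\lambda^2mK_i$, and a Chernoff bound completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:alg}
Fix $m_0$, and suppose that with probability $1-n^{-5}$ the run $B^0$ is sound and never has more than $m_0$ open vertices. Then, with probability $1-n^{-4}$, Algorithm~1 returns exactly the edges that \Greedy{} selects before time $t_J$, and every cell collects $\Order(n+\lambda^3m_0)$ edges.
\end{corollary}
\begin{proof}
Let $m_i:=2m_0\cdot2^{-2^i}$ for $i\ge1$. Then $3\lambda m_{i-1}/K_i=m_i$ and $m_{i-1}K_i=6\lambda m_0$. By Lemma~\ref{lem:refine} and induction, $B^i$ is sound and has at most $m_i$ open vertices. By Lemma~\ref{lem:collect}, the algorithm computes these runs and collects the stated number of edges.

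Finally, $K_I\ge\Delta$, so all sets $R_j$ of level $I$ are empty. Hence $B^I$ has no open vertices. As it is sound, $B^I_t=(A_t,A_t)$ for all $t<t_J$. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:stream} (restated)} \emph{Given the random priorities, the \Greedy{} matching can be computed with high probability in $\Order(\log\log\Delta)$ passes over a dynamic stream with $\OrderT(n)$ bits of space.}

\begin{proof}
A first pass determines $\Delta$. We execute Algorithm~1 with the trivial run as $B^0$, so that $m_0=n$. Two operations take one pass and $\OrderT(n)$ bits each. The first counts, for every vertex, its neighbors in each of $\Order(\log n)$ stored sets. The second uses standard sparse recovery to find all edges that pass a given test, provided that there are $\OrderT(n)$ of them. The test may depend on the endpoints, the priority, and information stored before the pass.

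A cell recovers $F[S]$, simulates the process on it in memory, counts neighbors to obtain $\hat h_j$, counts neighbors to obtain $R_j$, and recovers the edges of Step~3. By Lemma~\ref{lem:sample} and Corollary~\ref{cor:alg}, this takes four passes and $\OrderT(n)$ bits. At most $I$ cells are active at a time. A last pass recovers $G[A_{t_J}]$, which has maximum degree below $\lambda^{1000}$, and we finish \Greedy{} in memory. \qed
\end{proof}

\begin{remark}
If no priorities are supplied, the algorithm can generate them in space $\OrderT(n)$. Its memory at the end of a pass does not depend on the order of the updates, so assume that the stream lists the edges of $G$ in sorted order. With $p$ passes and $\mu\ge n$ bits of memory, there are at most $2^{p\mu}$ sequences of such memory states. Whether a given sequence occurs can be checked in space $\Order(p\mu)$ by reading the priorities once. Nisan's generator \cite{n92} with error $2^{-2p\mu}$ has seed length $\OrderT(p\mu)$, and it therefore changes the output distribution by at most $2^{-p\mu}$ in total variation.
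\end{remark}

\section{Matching Algorithm in the Congested Clique Model}\label{sec:cc}

\subsection{Algorithm}

A vertex of the congested clique can receive only $\Order(n)$ edges in $\Order(1)$ rounds. In view of Corollary~\ref{cor:alg}, we need a sound run $B^0$ with at most $n/\lambda^3$ open vertices.

We define this \emph{base run} like a level of Algorithm~1, with the trivial run as its predecessor and with $K:=\lambda^5$ in place of $K_i$. Thus $O_j=V$. There is one change. Let $\hat q_w(x):=\exp(-\int_1^x\hat g_w)$. We add to $R_j$ all vertices $u\in L$ with
\begin{equation}\label{eq:release}
\hat q_{u^-}(x_j)<1/K\ .
\end{equation}
By Lemma~\ref{lem:sample}, $\hat q$ is within a factor $\eu^{\delta X}=1+o(1)$ of the survival probability $q$ in the exact profile of the free continuation. We only use a factor of $2$, which leaves room for rounding.

Within an epoch, all adjustments of the base run are known after Steps~1 and~2. The base run is therefore the process of Section~\ref{sec:predict} on $F$ with the following expiry times. A vertex $v^+$ expires at the first $x_j$ with $v\notin C_j$. A vertex $u^-$ expires at the first $x_j$ with $u\notin C_j$ or $u\in R_j$. Let $H$ consist of the edges of $F$ that ring during the epoch, before either endpoint expires. The \Greedy{} matching of $H$ and the expiry times determine the base run in this epoch.

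\begin{figure}[!ht]
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Input:} $G$ with its priorities

Let $k:=\lambda^8$ and $\ell:=\lfloor\log n/(100\log k)\rfloor$.
\begin{enumerate}
\item \textbf{Reduce the degree.} Simulate \Greedy{} up to time $\lambda^2/n$ by Corollary~\ref{cor:sparse}. Delete all edges at matched vertices, reset the time to $0$, and set $\Delta:=n/\lambda$.
\item \textbf{Compute the base run.} For each epoch in turn, compute the predictions, the sets $C_j$ and $R_j$, and the graph $H$. Simulate $\ell$ iterations of parallel \Greedy{} on $H$. Send the remaining edges of $H$ to a leader, which completes the \Greedy{} matching of $H$.
\item \textbf{Refine.} Execute Algorithm~1 on the base run, with a different leader for each level.
\item \textbf{Finish.} Compute the \Greedy{} matching of $G[A_{t_J}]$ by Corollary~\ref{cor:sparse}.
\end{enumerate}
\textbf{return} the edges selected in Steps~1, 3 and~4
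}}
\begin{center}
\textbf{Algorithm 2.} Exact simulation of \Greedy{} in the congested clique model.
\end{center}
\end{figure}

\subsection{Analysis}

\begin{lemma}\label{lem:base}
With probability $1-n^{-5}$, the base run is sound and never has more than $n/\lambda^3$ open vertices.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:refine} with $m=n$, where $\mathcal E$ now refers to the base run and its free continuations. The base run is sound, and the original rule for $R_j$ removes at most $3n/K$ vertices from $L$ per phase.

A vertex removed because of \eqref{eq:release} is alive in the free continuation, and it belongs to the set $\{u^-:q_{u^-}(x_j)<2/K\}$, which is determined by $F$. Split this set into at most $2n/D$ parts of size at most $2D$. By Lemma~\ref{lem:track}, with overwhelming probability at most $2n/K+4\delta n\le3n/K$ of its vertices are alive at time $x_j$. Summing over all phases gives at most $6\lambda n/K\le n/\lambda^3$ open vertices. \qed
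\end{proof}

For the next two lemmas, fix an epoch and condition on the past and on the sampling experiment. We assume that $F$ has maximum degree at most $D$ and that $|\hat g-g|\le\delta$. The expiry times are now fixed, and the clocks of $F$ are still independent.

\begin{lemma}\label{lem:degree}
Every vertex has expected degree at most $12\lambda^7$ in $H$. With overwhelming probability, $H$ has maximum degree at most $k$.
\end{lemma}
\begin{proof}
Consider a phase $j$. An unexpired vertex $u^-$ has at most $KD_j$ unexpired neighbors, since $u\notin R_j$. An unexpired vertex $v^+$ satisfies $\hat h_j(v)\le2D_j$. In the exact profile of the free continuation, we thus have
$$\sum_{w\in\Gamma_F(v^+)}q_w(x_j)=2D\,g_{v^+}(x_j)\le2D_j+2\delta D\le3D_j\ .$$
Every unexpired neighbor contributes at least $1/(2K)$ to this sum, so there are at most $6KD_j$ of them. An edge rings in phase $j$ with probability at most $2\lambda/D_j$. Hence the expected degree is at most $12\lambda^2K=12\lambda^7$. The edges at one vertex have different clocks, so a Chernoff bound applies. \qed
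\end{proof}

Theorem~\ref{thm:fn} does not apply to $H$, whose edge order is not uniform. We also need a smaller bound than $\Order(\log n)$. As in \cite{bfs12,fn18}, we count chains of dependencies, and Lemma~\ref{lem:key} supplies suitable weights.

\begin{lemma}\label{lem:depth}
With overwhelming probability, at most $n$ edges remain after $\ell$ iterations of parallel \Greedy{} on $H$.
\end{lemma}
\begin{proof}
In this proof, $\cA_x$, $q$ and $\phi$ refer to the process \emph{with} expiry and to its exact profile. A \emph{chain} of length $r\ge0$ is a walk $v_0,\dots,v_r$ in $F$ whose edges ring at strictly increasing times within the epoch, such that each $v_i$ with $i\ge1$ is alive just before $v_{i-1}v_i$ rings.

\emph{Late edges give long chains.} We claim that if an edge $e$ is selected in iteration $r+1$, then some chain of length at least $r$ ends at an endpoint of $e$ and is completed before $e$ rings. This is trivial for $r=0$. For $r\ge1$, some earlier edge $f$ adjacent to $e$ was deleted in iteration $r$, because of an edge $e'$ selected in that iteration. The edges $e$ and $e'$ are disjoint, so $f=wv$ with $w\in e'$ and $v\in e$, and $e'$ rings before $f$. Take the chain for $e'$. If it does not end at $w$, append $e'$. Then append $f$. The result is a chain, since $w$ is alive until $e'$ rings and $v$ is alive until $e$ rings.

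Every edge that remains after $\ell$ iterations shares an endpoint with an edge that is selected later. If $H$ has maximum degree at most $k$, then the number of remaining edges is thus at most $2k$ times the number of chains of length at least $\ell$.

\emph{Long chains are rare.} Let $\psi_v(x):=1+x(P\phi)_v(x)$. Then $1\le\psi_v\le2X$ and $\psi_v(2x)\le2\psi_v(x)$. By Lemma~\ref{lem:key}, $q_v\psi_v\le7\phi_v$. Apply Lemma~\ref{lem:track}, with the parameters \eqref{eq:par}, to the sets $\{v\in\Gamma_F(w):\psi_v(x)>\theta\}$, for all vertices $w$, all powers of two $x\in[1,X)$, and all $\theta\in[0,2X]$. There are only polynomially many distinct such sets. Integrating over $\theta$ and using $2\delta X^2\le7$, we obtain with overwhelming probability
\begin{equation}\label{eq:weights}
\frac1d\sum_{v\in\Gamma_F(w)\cap\cA_x}\psi_v(x)\le7(P\phi)_w(x)+2\delta X\le\frac{7\,\psi_w(x)}x
\end{equation}
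for all these $w$ and $x$.

Give a chain of length $r$ the weight $2^r$, and let $N_v(y)$ be the total weight of the chains that end at $v$ and are completed by time $y$. For $y\in[x,2x)$, where $x$ is a power of two, let
$$\Phi(y):=\sum_v\psi_v(x)N_v(y)\ .$$
If \eqref{eq:weights} fails at some time $x$, we set $\Phi$ to zero from then on. When an edge $wv$ rings and $v$ is alive, $N_v$ grows by $2N_w$. Since $\cA_y\subseteq\cA_x$, Inequality~\eqref{eq:weights} bounds the drift of $\Phi$ on $[x,2x)$ by $14\Phi/x$. So $\Exp[\Phi]$ grows by a factor of at most $\eu^{14}$ on this interval, and by a further factor of at most $2$ when the weights $\psi$ change.

We have $\Phi(1)\le4n$. The epoch ends by time $1+2\lambda2^\Lambda$, so it meets at most $2\Lambda$ of these intervals. At its end,
$$\Exp[\Phi]\le4n\,(2\eu^{14})^{2\Lambda}\le4n\cdot2^{44\Lambda}\le4n\cdot2^{\ell/2}\ .$$
Whenever \eqref{eq:weights} holds, there are at most $2^{-\ell}\Phi$ chains of length at least $\ell$.

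\emph{Concentration.} Let $H'$ be $H$ without its vertices of degree above $k$, and let $Q$ be the number of edges that remain after $\ell$ iterations on $H'$. By Lemma~\ref{lem:degree}, $H'=H$ with overwhelming probability. Hence $\Exp[Q]\le8kn\,2^{-\ell/2}+o(1)\le n/2$.

Let the \emph{value} of a clock be its ringing time if it contributes an edge to $H$, and ``idle'' otherwise. The values are independent and determine $Q$. Changing one value affects only edges of $H'$ that are incident to at most four vertices. It therefore changes $Q$ by $\Order(k^{2\ell+2})\le n^{0.1}$. Consider the martingale that reveals the values one at a time. Its increments are at most $n^{0.1}$ in absolute value. A clock that is not idle with probability $p$ contributes conditional variance at most $p\,n^{0.2}$. By Lemma~\ref{lem:degree}, these probabilities sum to at most $nk$. Theorem~\ref{thm:freedman} gives $\Pr[Q>n]\le\exp(-n^{\Omega(1)})$. \qed
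\end{proof}

\noindent\textbf{Theorem~\ref{thm:main} (restated)} \emph{For independent random priorities, Algorithm~2 can be implemented in $\Order(\log\log n)$ rounds of the congested clique, and with high probability its output is the \Greedy{} matching of $G$.}

\begin{proof}
The edges that arrive by time $\lambda^2/n$ form a graph of maximum degree $\Order(\lambda^2)$ with overwhelming probability. Conditioned on this edge set, their order is uniform. So Step~1 takes $\Order(\log\log n)$ rounds by Corollary~\ref{cor:sparse}. By Lemma~\ref{lem:sparsity}, the remaining graph has maximum degree at most $n/\lambda$. The remaining waiting times of its edges are independent and exponential, so our analysis applies to it.

We next implement a cell. Vertices flip the coins for $S$ and send them, with their states, to their neighbors. The $\Order(n)$ edges of $F[S]$ go to the leader, which runs the experiment and tells each sampled vertex when it was matched. The sampled vertices forward these times to their neighbors. Every vertex can now evaluate $\hat g$, $\hat q$ and $\hat h$ for its own copies. Neighbors then exchange their records in $B^{i-1}$, their memberships in the sets $C_j$, and finally their memberships in the sets $R_j$. Each of these has $\Order(\log n)$ bits. The endpoints of an edge now know whether it is to be collected. The leader receives the collected edges and $\Order(1)$ messages from each vertex, and it returns the new records.

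By Lemma~\ref{lem:base} and Corollary~\ref{cor:alg}, a leader sends and receives $\Order(n)$ messages. Apart from this, each vertex handles $\Order(n/\lambda)$ messages for each of the $\Order(\log\log n)$ active cells. With Lenzen's scheme, all active cells together take $\Order(1)$ rounds. Hence Step~3 takes $\Order(\log\log n)$ rounds.

In Step~2, the predictions and the sets $C_j$ and $R_j$ are computed in the same way, after which every vertex knows its edges in $H$. By Lemma~\ref{lem:degree}, Corollary~\ref{cor:sparse} and Lemma~\ref{lem:depth}, each of the $\Order(\log\log n)$ epochs takes $\Order(1)$ rounds. In Step~4, the graph has maximum degree below $\lambda^{1000}$ and, conditioned on the past, a uniform edge order. So this step takes $\Order(\log\log n)$ rounds.

By Corollary~\ref{cor:alg}, Steps~1, 3 and~4 select exactly the edges that \Greedy{} selects in three consecutive time intervals that cover all arrivals. We abort if a bound on the messages or rounds is exceeded. The failure probabilities sum to less than $1/n$. \qed
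\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that random order \Greedy{} for matchings, like its counterpart for MIS, can be simulated in $\Order(\log\log n)$ rounds of the congested clique. Residual sparsity plays a different role here. Combined with predictions of residual degrees, it certifies that a vertex is matched before its partner is known.

The lower bound for dynamic streams does not apply to the congested clique, so a faster simulation there remains possible. It would also be interesting to treat matchings in hypergraphs. Already for edges of size three, one open vertex can make two others open, and Lemma~\ref{lem:bracket} fails.

\begin{thebibliography}{99}

\bibitem{acgmw15} K.~J. Ahn, G.~Cormode, S.~Guha, A.~McGregor, A.~Wirth. Correlation clustering in data streams. ICML 2015.

\bibitem{agm12} K.~J. Ahn, S.~Guha, A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.

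\bibitem{abkns25} S.~Assadi, S.~Behnezhad, C.~Konrad, K.~K. Naidu, J.~Sundaresan. Settling the pass complexity of approximate matchings in dynamic graph streams. SODA 2025. arXiv:2407.21005.

\bibitem{b21} S.~Behnezhad. Time-optimal sublinear algorithms for matching and vertex cover. FOCS 2021.

\bibitem{bdelms20} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\c{a}cki, V.~Mirrokni, W.~Schudy. Parallel graph algorithms in constant adaptive rounds: theory meets practice. Proc.\ VLDB Endow.\ 13, 2020.

\bibitem{bhh19} S.~Behnezhad, M.~Hajiaghayi, D.~G. Harris. Exponentially faster massively parallel maximal matching. FOCS 2019. arXiv:1901.03744.

\bibitem{bd20} P.~Bennett, A.~Dudek. A gentle introduction to the differential equation method and dynamic concentration. arXiv:2007.01994, 2020.

\bibitem{bfs12} G.~E. Blelloch, J.~T. Fineman, J.~Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.

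\bibitem{cefh25} K.~Censor-Hillel, T.~Even, M.~Flin, M.~M. Halld\'orsson. When MIS and maximal matching are easy in the congested clique. arXiv:2502.21031, 2025.

\bibitem{cz22} S.~Chechik, T.~Zhang. Constant-round near-optimal spanners in congested clique. PODC 2022.

\bibitem{cfl14} S.~A. Cook, Y.~Filmus, D.~T.~M. L\^e. The complexity of the comparator circuit value problem. ACM Trans.\ Comput.\ Theory 6, 2014.

\bibitem{clmmos18} A.~Czumaj, J.~{\L}\c{a}cki, A.~M\c{a}dry, S.~Mitrovi\'c, K.~Onak, P.~Sankowski. Round compression for parallel matching algorithms. STOC 2018.

\bibitem{fn18} M.~Fischer, A.~Noever. Tight analysis of parallel randomized greedy MIS. SODA 2018. arXiv:1707.05124.

\bibitem{f75} D.~A. Freedman. On tail probabilities for martingales. Ann.\ Probab.\ 3, 1975.

\bibitem{ggkmr18} M.~Ghaffari, T.~Gouleakis, C.~Konrad, S.~Mitrovi\'c, R.~Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.

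\bibitem{k18} C.~Konrad. MIS in the congested clique model in $\Order(\log\log\Delta)$ rounds. arXiv:1802.07647, 2018.

\bibitem{lmsv11} S.~Lattanzi, B.~Moseley, S.~Suri, S.~Vassilvitskii. Filtering: a method for solving graph problems in MapReduce. SPAA 2011.

\bibitem{l13} C.~Lenzen. Optimal deterministic routing and sorting on the congested clique. PODC 2013.

\bibitem{lppp05} Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, D.~Peleg. Minimum-weight spanning tree construction in $\Order(\log\log n)$ communication rounds. SIAM J.\ Comput.\ 35, 2005.

\bibitem{ms92} E.~W. Mayr, A.~Subramanian. The complexity of circuit value and network stability. J.\ Comput.\ Syst.\ Sci.\ 44, 1992.

\bibitem{n92} N.~Nisan. Pseudorandom generators for space-bounded computation. Combinatorica 12, 1992.

\bibitem{s94} A.~Subramanian. A new approach to stable matching problems. SIAM J.\ Comput.\ 23, 1994.

\bibitem{vdg95} S.~van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. Ann.\ Statist.\ 23, 1995.

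\bibitem{w95} N.~C. Wormald. Differential equations for random processes and random graphs. Ann.\ Appl.\ Probab.\ 5, 1995.

\bibitem{yyi09} Y.~Yoshida, M.~Yamamoto, H.~Ito. An improved constant-time approximation algorithm for maximum matchings. STOC 2009.

\end{thebibliography}
\end{document}
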